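# On the Optimal Error Probability of Adaptive Group Testing for $1-\frac{\sqrt2}{2}\le p<\frac{3-\sqrt5}{2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Čižikovienė and Skorniakov proved that the number of tests used by the Pairwise Testing Algorithm (PTA) obeys a large deviation principle with an explicit rate function $I$. We prove a converse that applies to all adaptive algorithms.

Let $n$ items be defective independently with a fixed probability $p\in\big[1-\frac{\sqrt2}{2},\frac{3-\sqrt5}{2}\big)$, let the tests be noiseless, and let $\mu$ be the limiting number of PTA tests per item. For every $x\in(\mu,1)$, the least error probability achievable with $\lfloor xn\rfloor$ adaptive tests has exact order $n^{-1/2}\mathrm e^{-nI(x)}$. Moreover, for all budgets between $x_-n$ and $x_+n$, where $x_-<\mu$ depends on $p$ and $x_+<1$ is any fixed number, PTA with a bounded number of extra tests succeeds at least as often as any adaptive algorithm. The competitor need not be nested and may guess.

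## 1 Introduction

In *Group Testing* (GT), one looks for the defective members of a set of items by testing pools. A test is positive if its pool contains a defective item and negative otherwise. The method goes back to Dorfman [7], and [2] surveys its theory and applications. Throughout the paper we work under the *Binomial Testing Assumptions*:

- the $n$ items are defective independently, each with the same known probability $p$;
- any pool may be tested, and the outcome is always correct.

All algorithms are adaptive, so each pool may depend on the earlier outcomes.

The classical results concern the mean number of tests. In 1960, Ungar [11] showed that pooling cannot reduce it when $p>\frac{3-\sqrt5}{2}$. In 1990, Yao and Hwang [12] showed that, for $1-\frac{\sqrt2}{2}\le p\le\frac{3-\sqrt5}{2}$, PTA minimizes it among *nested* algorithms, which follow a positive test by testing inside the positive pool. In 2025, Malinovsky and Skorniakov [10] extended this to unequal, sorted probabilities and order-preserving nested algorithms.

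The whole distribution matters when the number of available tests is fixed in advance. Aldridge [1] showed that any budget exceeding the mean of PTA by a positive multiple of $n$ gives a vanishing error probability. Čižikovienė and Skorniakov [5], whose work is the closest to ours, found the moment generating function of the number $T_n$ of PTA tests. From it they derived a law of large numbers, a central limit theorem and a large deviation principle (LDP). These results describe what one algorithm achieves.

In the opposite direction, Johnson [9, Theorem 4.4] bounded the success probability of any algorithm with $t$ tests by the total probability of the $2^t$ most likely configurations. This bound holds for arbitrary yes/no questions. Its threshold is the entropy, which is strictly below the mean cost of PTA.

We close this gap for fixed $p\in\big[1-\frac{\sqrt2}{2},\frac{3-\sqrt5}{2}\big)$. Let $\Pi_n(t)$ be the largest probability of classifying all items correctly with at most $t$ tests. We prove that
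$$\mathrm P(T_n\le t)\le \Pi_n(t)\le \mathrm P(T_n\le t+C)$$
with $C$ independent of $n$ and $t$. Here $t/n$ may range from a point strictly below $\mu=\lim \mathrm E T_n/n$ to any fixed point below $1$. Consequently, the rate function of [5] is the optimal error exponent of adaptive GT on the whole interval $(\mu,1)$, and the optimal error probability there is determined up to a constant factor.

Section 2 gives the definitions and statements. Section 3 discusses their scope and the method. The proofs are in the appendix.

## 2 Results

Put $q=1-p$. Let $X\in\{0,1\}^n$ be the configuration, with $1$ meaning defective.

PTA works in rounds. In each round it tests two unclassified items together and, if the outcome is positive, tests one of them alone. If that item is good, the other is defective. If it is defective, the other remains unclassified. A single leftover item is tested alone. A round therefore has three possible outcomes.

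| statuses found | probability | tests | items classified |
|---|---|---|---|
| $00$ | $q^2$ | 1 | 2 |
| $01$ | $pq$ | 2 | 2 |
| $1$ | $p$ | 2 | 1 |

Define
$$\alpha(\lambda)=\tfrac12\Big(p\mathrm e^{2\lambda}+\sqrt{p^2\mathrm e^{4\lambda}+4q\mathrm e^{\lambda}(q+p\mathrm e^{\lambda})}\Big),\qquad \Lambda=\ln\alpha,\qquad I(x)=\sup_{\lambda\in\mathbb R}\big(\lambda x-\Lambda(\lambda)\big),$$
$$\mu=\Lambda'(0)=\frac{2-q^2}{1+q},\qquad \sigma^2=\Lambda''(0)=\frac{pq(q^3+3q^2+5q+4)}{(1+q)^3}.$$
For comparison, we recall the result that we strengthen.

**Theorem 2.1** ([5], Corollary 2.2). *As $n\to\infty$, we have $T_n/n\to\mu$ almost surely and $(T_n-n\mu)/\sqrt n\to N(0,\sigma^2)$ in distribution. Moreover, $T_n/n$ satisfies the LDP with rate function $I$.*

From now on, $1-\frac{\sqrt2}{2}\le p<\frac{3-\sqrt5}{2}$. In terms of $r=p/q$, this means
$$r_0:=\sqrt2-1\le r<r_1:=\frac{\sqrt5-1}{2}.$$
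An algorithm ends with a guess $\hat X$ and *succeeds* if $\hat X=X$. Randomized algorithms are mixtures of deterministic ones, so it suffices to consider the latter.

We separate the tests of an arbitrary algorithm into those that PTA could have made and the rest. At any moment, an item is *fresh*, *waiting*, *settled* or *absorbed*. Initially all items are fresh. Two kinds of test are called *regular*.

1. A test of exactly two fresh items. If it is negative, both become settled. Otherwise they form a waiting pair.
2. A test of one member of a waiting pair, alone. If it is negative, both members become settled. Otherwise the tested item becomes settled and its partner becomes fresh.

Every other test is *irregular*. Just before an irregular test, each fresh item in its pool and each waiting pair meeting its pool becomes absorbed, and it stays absorbed. At the end of the run, all remaining fresh items and waiting pairs are absorbed too. The statuses of settled items are always known.

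Call an algorithm *normal* if the following hold:

- every pool has between one and five items;
- no pool contains a settled item or an item from an earlier negative test;
- $\hat X$ has the fewest defectives among the configurations consistent with the outcomes.

The *cost* of a run is its number of tests, not counting negative tests of five items. Let $a$ and $b$ count the regular tests of the two kinds, and let $B$ be the cost of the irregular tests. The total cost is then $a+b+B$. Let $h$ and $g$ count the fresh items and the waiting pairs that are absorbed.

The first statement is a representation of an arbitrary algorithm.

**Proposition 2.1.** *(i) Every algorithm can be simulated by a normal one whose success probability is no smaller and whose cost, for each configuration, is at most the original number of tests.*

*(ii) The run of a normal algorithm, together with $X$, can be generated from four independent i.i.d. sequences. The regular tests of the two kinds receive the successive outcomes $\xi_i\sim Be(1-q^2)$ and $\zeta_i\sim Be(1/(1+q))$, respectively. Absorbed fresh items receive successive $Be(p)$ statuses. Absorbed pairs receive successive statuses with law $Be(p)^{\otimes2}$ conditioned on not being $00$. Irregular tests are answered according to these statuses. In this representation,*
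$$h=n-2a+\sum_{i\le b}\zeta_i,\qquad g=\sum_{i\le a}\xi_i-b. \tag{2.1}$$

The next statement is the key inequality. It says that irregular tests are strictly more expensive than PTA, whatever the regular outcomes are. Put
$$\gamma=\frac{1-r-r^2}{2+r}>0,\qquad \theta=r-r_0.$$

**Proposition 2.2.** *Let $0\le\tau<\gamma$ and $\tau\le0.053\,\theta$, and put*
$$u=\mu+q\tau,\qquad v=1+\frac{\mu}{1+q}+\frac{(4+3r)\tau}{r(2+r)}.$$
*There are $\delta,\eta>0$, depending only on $p$ and $\tau$, such that for every $n$, every normal algorithm and all values of $\xi,\zeta$,*
$$\mathrm E\Big[\mathbb 1\{\hat X=X\}\exp\big(\eta((u+\delta)h+(v+\delta)g-B)\big)\,\Big|\,\xi,\zeta\Big]\le1 .$$

These propositions lead to the main result.

**Theorem 2.2.** *Let $1-\frac{\sqrt2}{2}\le p<\frac{3-\sqrt5}{2}$. There is $x_-=x_-(p)<\mu$ with the following property. For every $x_+\in(\mu,1)$ there is an integer $C=C(p,x_+)$ such that*
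$$\mathrm P(T_n\le t)\le\Pi_n(t)\le\mathrm P(T_n\le t+C)$$
*for all $n$ and all integers $t\in[x_-n,x_+n]$.*

Below, $\asymp$ means that the ratio of the two sides stays between two positive constants for large $n$.

**Corollary 2.1.** *For $p$ and $x_-$ as in Theorem 2.2, the following hold.*

*(i) Uniformly for $t/n$ in a compact subset of $(\mu,1)$,*
$$1-\Pi_n(t)\asymp n^{-1/2}\mathrm e^{-nI(t/n)}.$$

*(ii) Uniformly for $t/n$ in a compact subset of $[x_-,\mu)$,*
$$\Pi_n(t)\asymp n^{-1/2}\mathrm e^{-nI(t/n)}.$$

*(iii) For fixed $\kappa\in(0,1)$, with $\Phi$ the standard normal distribution function,*
$$\min\{t:\Pi_n(t)\ge\kappa\}=n\mu+\sigma\sqrt n\,\Phi^{-1}(\kappa)+O(1).$$

**Corollary 2.2.** *Let $p$ be as in Theorem 2.2, and let $\lambda>0$ satisfy $\Lambda'(\lambda)<1$. There is $c=c(p,\lambda)>0$ such that the number $T$ of tests of any algorithm that always succeeds on $n$ items satisfies $\mathrm E\,\mathrm e^{\lambda T}\ge c\,\mathrm E\,\mathrm e^{\lambda T_n}$.*

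## 3 Discussion

- One motivation given in [5] for studying $T_n$ is that a practitioner might accept a larger mean in exchange for less variability. Corollary 2.1(i) limits this trade in our range of $p$. For a budget $\lfloor xn\rfloor$ with fixed $x\in(\mu,1)$, no algorithm reduces the risk of failure by more than a constant factor. Corollary 2.1(iii) shows in addition that there is no logarithmic term in the optimal budget.

- Restrictions on the budget are needed at both ends. We have $\Pi_n(n)=1$, whereas $T_n$ can equal $2n-1$. Also, $\Pi_n(0)>0$, whereas $T_n\ge n/2$. We do not determine the best $x_-$ or the behaviour as $t/n\to1$, and we do not make $C$ explicit. Nor do we address the conjecture of [12] on exact optimality of the mean for every $n$.

- The main difficulty is that the usefulness of a positive test depends on the rest of the run. The proof of Proposition 2.2 handles this by an induction in which items can be masked. The underlying comparison of configurations that differ only inside one pool is in the spirit of Ungar [11].

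- The remaining tools are classical. Prescribing outcomes in advance so that moves commute is familiar from Diaconis and Fulton [6]. The local estimate follows Bender [4], and the change of measure follows Bahadur and Ranga Rao [3].

## A Proofs

***Proof of Proposition 2.1.*** (i) Suppose that the original algorithm requests a pool. If it contains a settled defective, answer "positive" without testing. Otherwise, delete the items that have appeared in negative tests. Cut the remainder into blocks of five and possibly one last, smaller block. Test the blocks in turn until one is positive or none is left. This determines the requested outcome at cost at most $1$.

At the end, guess a consistent configuration with the fewest defectives. Since $p<1/2$, this guess maximizes the conditional probability of success.

(ii) The construction assigns a status to every item, and all outcomes are correct for the resulting configuration $y$. Conversely, $y$ determines the run. Completed rounds contribute the factors
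$$q^2,\qquad (1-q^2)\frac{q}{1+q}=pq,\qquad (1-q^2)\frac1{1+q}=p$$
to its probability. For an absorbed pair, the factor $1-q^2$ cancels the conditioning. Hence the run has probability $\mathrm P(X=y)$. Counting fresh items and waiting pairs gives (2.1). ∎

***Proof of Proposition 2.2.*** *Step 1: constants and a potential.* We use the identities
$$\gamma=1-r-\frac1{2+r},\qquad 1-\gamma=\frac{(1+r)^2}{2+r},\qquad \mu=1-q\gamma,\qquad 1+\frac{\mu}{1+q}=\frac{3+2r-\gamma}{2+r}.$$
On $[r_0,r_1)$ we have $\gamma<0.172$, $\gamma/r<0.415$, $\theta<0.204$ and $r(1-r)>0.236$. Put
$$\varepsilon=\frac{1+r}{1-r}\,\tau+\frac{\gamma}{1000},\qquad \beta=2\varepsilon+\frac{4+3r}{r}\,\tau,\qquad d=0.198 .$$
Then
$$\beta=\tau\Big(1+\frac4{r(1-r)}\Big)+\frac\gamma{500}\le0.954\,\theta+\frac{\gamma}{500}.$$
The function $\gamma+0.954\,\theta$ increases with $r$, so it is below $0.954\cdot0.204<0.195$. Consequently,
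$$\varepsilon+\tau\le0.28\,\theta+\frac\gamma{1000},\qquad \max\Big\{1.1\gamma,\ \gamma+\beta,\ \frac{\varepsilon+\tau}{r}\Big\}\le d. \tag{A.1}$$

For a set $e$ of items, define a function $\varphi_e$ of the number of defectives in $e$ by
$$\begin{aligned}
&\varphi_e(1)=\gamma, &&\varphi_e(2)=-\gamma/r &&\text{if }|e|=2,\\
&\varphi_e(1)=1.1\gamma, &&\varphi_e(2)=-\tfrac23\cdot1.1\gamma/r &&\text{if }|e|=3,
\end{aligned}$$
and by $\varphi_e=0$ in all other cases. We also regard $\varphi_e$ as a function of the configuration.

An *up-set* is a set of configurations closed under changing zeros to ones. Write $\mathbf 1_i$ for the vector whose only nonzero coordinate is a $1$ at $i$. Let $|e|\in\{2,3\}$, and let $\mathcal U$ be an up-set on which $e$ always contains a defective. Then, for every $i\in e$,
$$\mathrm E[\varphi_e;\mathcal U]\le\varphi_e(1)\,\mathrm P(\mathcal U,X_e=\mathbf 1_i),\qquad \mathrm E[\varphi_e;\mathcal U]\le\gamma\,\mathrm P(\mathcal U,X_i=0). \tag{A.2}$$

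To see this, fix the coordinates outside $e$. Suppose that the resulting section of $\mathcal U$ has $k$ vectors of weight one and $l$ vectors of weight two. Its contribution is $\varphi_e(1)pq^{|e|-1}$ times $k-l$ for a pair, and the same factor times $k-\frac23l$ for a triple. For a pair, $k\ge1$ forces $l=1$. For a triple, $k=1$ forces $l\ge2$, and $k\ge2$ forces $l=3$. In both cases the multiplier is at most $\mathbb 1\{k=|e|\}$, which proves the first inequality. Summing the first inequality over the members of $e\setminus\{i\}$ proves the second.

*Step 2: the inductive statement.* Fix $\xi$ and $\zeta$. The algorithm becomes a finite tree whose internal nodes are irregular tests. We keep only the nodes consistent with some configuration. Each leaf $\ell$ carries a guess $y=y(\ell)$.

By minimality, every defective of $y$ is the only defective of $y$ in some test of the run. If an item returned from waiting to fresh, its partner was defective. This gives the following property.

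> $(*)$ Every absorbed defective of $y$ is the only defective of $y$ in some irregular test, unless it was absorbed in a pair of which it is the only defective.

A *position* is a moment just before an absorption step, at an internal node or a leaf, or just after the absorption step at an internal node. At a position, let $N$ be the set of absorbed items that have not yet appeared in a negative test. A *state* is a triple $(R,\mathcal M,\mathcal U)$ in which:

- $R\subseteq N$, and the items of $N\setminus R$ are called *masked*;
- $\mathcal U\subseteq\{0,1\}^R$ is an up-set;
- $\mathcal M$ is a family of disjoint subsets of $R$ of size two or three, each containing a defective everywhere on $\mathcal U$.

A leaf below the position is *admissible* if $y_R\in\mathcal U$ and every positive irregular test between the position and the leaf contains an unmasked defective of $y$. An unmasked defective is *certified* if it is the only unmasked defective in one of these tests.

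Count $B,h,g$ from the position onward. Let $\omega(\ell)$ be $\mathrm P(X_R=y_R)$ times the probabilities of the statuses that $y$ gives to the items and pairs absorbed later. These probabilities are as in Proposition 2.1(ii). Put
$$\begin{aligned}
K(\ell)={}&B-(u+\delta)h-(v+\delta)g-(1-\gamma-\varepsilon)\,\#\{i\in R:y_i=0\}\\
&-\#\{i\in R: i\text{ is certified}\}-\sum_{e\in\mathcal M}\big(\varphi_e(y)-\delta\big)+2|N\setminus R| .
\end{aligned}$$
We prove, by induction from the leaves, that every state at a position before absorption satisfies
$$Z:=\sum_{\ell\text{ admissible}}\omega(\ell)\,\mathrm e^{-\eta K(\ell)}\le m:=\mathrm P(\mathcal U). \tag{A.3}$$
At the root, with $R=\varnothing$ and $m=1$, this is the proposition. Throughout, $\delta,\eta\le1$. The constants in $O(\cdot)$ do not depend on $\delta$, $\eta$, $n$, the algorithm, the position or the state.

At an admissible leaf, let $k$ be the number of zeros of $y_R$. Since $\mathcal U$ contains every vector above $y_R$, we have $\mathrm P(X_R=y_R)\le q^km$. Every status of an absorbed item or pair has probability at most $q$, so $\omega\le q^{k+h+g}m$. Also, $-K\le O(k+h+g)$, because $\varphi_e(y)>0$ requires a zero in $e$. Thus (A.3) holds at leaves when $\eta$ is small.

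*Step 3: a perturbation bound.* For a nonempty $G\subseteq R$, let $\chi_G(\ell)$ indicate that $G$ contains exactly one defective of $y$ and that this defective is not certified. Put
$$\mathcal U_G=\{x\in\{0,1\}^{R\setminus G}:(x,\mathbf 1_i)\in\mathcal U\text{ for some }i\in G\},\qquad U(G)=pq^{|G|-1}\,\mathrm P(\mathcal U_G).$$
Then $\mathcal U_G$ is an up-set and $U(G)\le m$. Set $U(\varnothing)=0$.

Suppose that all states at some position satisfy $Z\le(1+O(\eta))m$. Consider one of them for which $Z\le m-\eta A+O(\eta^2)m$, where $A=O(m)$. Let $\psi=O(1)$ be a function of at most fifteen coordinates of $R$. Let $G_1,G_2,\dots$ be at most five subsets of $R$, each of size at most five. We claim that
$$\sum_{\ell\text{ admissible}}\omega\,\mathrm e^{-\eta(K+\psi(y)-\sum_i\chi_{G_i})}\le m-\eta\Big(A+\mathrm E[\psi;\mathcal U]-\sum_iU(G_i)\Big)+O(\eta^2)m. \tag{A.4}$$

First consider the admissible leaves with a prescribed value $y_G=f$, where $|G|\le15$. Mask the zeros of $f$, take the corresponding section of $\mathcal U$, and require ones at the other coordinates of $G$. Discard the members of $\mathcal M$ that meet $G$. The result is a state for which these leaves remain admissible. Their values of $K$ change by $O(1)$, and their weights lose one factor $q$ per newly masked item. Hence
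$$\sum_{y_G=f}\omega\,\mathrm e^{-\eta K}\le(1+O(\eta))\,\mathrm P(\mathcal U,X_G=f).$$

Next consider the admissible leaves with $\chi_G=1$. Mask all of $G$, replace $\mathcal U$ by $\mathcal U_G$, and discard the members of $\mathcal M$ that meet $G$. These leaves remain admissible, because the newly masked defective was not certified. Certified items remain certified, so $K$ increases by at most $O(1)$. Each weight loses the factor $pq^{|G|-1}$. Hence
$$\sum_{\chi_G=1}\omega\,\mathrm e^{-\eta K}\le(1+O(\eta))\,U(G).$$

Finally, take a constant $C_0\ge|\psi|$. Then
$$\mathrm e^{-\eta(\psi-\sum_i\chi_{G_i})}\le\mathrm e^{-\eta C_0}\Big[1+\eta(1+O(\eta))\Big(C_0-\psi+\sum_i\chi_{G_i}\Big)\Big].$$
The functions $C_0-\psi$ and $\chi_{G_i}$ are nonnegative. We may therefore apply the two preceding bounds to them, and the assumed bound on $Z$ to the term $1$. This gives (A.4).

*Step 4: passing through a node.* Take a state just after absorption at an internal node. Let $S$ be the unmasked part of the pool, let $s=|S|$, and let $\mathcal E$ consist of the members of $\mathcal M$ that meet $S$. Assign states to the children as follows.

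- At the negative child, use $\big(R\setminus S,\ \mathcal M\setminus\mathcal E,\ \{x:(x,0_S)\in\mathcal U\}\big)$.
- At the positive child, use $R$, the up-set $\mathcal U\cap\{x_S\ne0\}$, and the family $\mathcal M\setminus\mathcal E$ with $S$ added if $s\in\{2,3\}$.

Admissible leaves remain admissible. Their weights lose the factor $q^s$ at the negative child and are unchanged at the positive child. A missing child contributes an empty sum.

Let $c_-$ be the cost of a negative outcome plus twice the number of masked items in the pool. Then $c_-\ge0$ always, $c_-\ge1$ if $s\le4$, and $c_-\ge2$ if the pool contains a masked item.

Write $K'$ for the value of $K$ at the child. We have $K=K'+\Delta$ below the negative child and $K=K'+\Delta-\chi_S$ below the positive child. Here $\chi_S$ refers to the child's state, and
$$\Delta(y)=-\sum_{e\in\mathcal E}\big(\varphi_e(y)-\delta\big)+\begin{cases}c_--(1-\gamma-\varepsilon)s,&y_S=0,\\ 1+\varphi_S(y)-\delta\,\mathbb 1\{s\in\{2,3\}\},&y_S\ne0.\end{cases}$$
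By the induction hypothesis, (A.4) applies with $A=0$ at both children. Therefore
$$Z\le m-\eta\big(\mathrm E[\Delta;\mathcal U]-U(S)\big)+O(\eta^2)m. \tag{A.5}$$
In particular, $Z\le(1+O(\eta))m$ for every state after absorption.

Now take a state before absorption at the same node, with quantities $K^-,Z^-,m^-$. Suppose that $h_0$ fresh items and $g_0$ pairs are absorbed there, and call them *new*. Add the new items to $R$ and the new pairs to $\mathcal M$. Extend the up-set by requiring only that each new pair contain a defective. This gives a state after absorption, in which both $m^-$ and the weights have been multiplied by $(1-q^2)^{g_0}$.

By $(*)$, we have $K^-\ge K+\psi-\sum_{e\text{ new}}\chi_e$, where
$$\begin{aligned}
\psi={}&(1-\gamma-\varepsilon)\,\#\{\text{new good items}\}+\#\{\text{new defectives}\}\\
&+\sum_{e\text{ new}}(\varphi_e-\delta)-(u+\delta)h_0-(v+\delta)g_0 .
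\end{aligned}$$
A new fresh item contributes $-(q(\varepsilon+\tau)+\delta)m$ to $\mathrm E[\psi;\mathcal U]$. Given $\mathcal U$, a new pair $e$ has statuses $10,01,11$ with probabilities proportional to $1,1,r$. Also, $U(e)=m/(2+r)$. Its contribution to $\mathrm E[\psi;\mathcal U]-\sum_{e\text{ new}}U(e)$ is thus
$$\Big(\frac{3+2r-\gamma-2\varepsilon}{2+r}-v-2\delta\Big)m=-\Big(\frac\beta{2+r}+2\delta\Big)m.$$
Applying (A.4) once more, now with (A.5), we obtain
$$(1-q^2)^{g_0}Z^-\le m-\eta J+O(\eta^2)m, \tag{A.6}$$
where
$$J=\mathrm E[\Delta;\mathcal U]-U(S)-h_0\big(q(\varepsilon+\tau)+\delta\big)m-g_0\Big(\frac\beta{2+r}+2\delta\Big)m .$$
Let $J_0$ be this expression with $\delta=0$. Then $J=J_0+O(\delta)m$.

*Step 5: the case $s\le1$.* If nothing is absorbed and $\mathcal E=\varnothing$, then $K\ge K'$ for every admissible leaf. In this case (A.3) follows directly by adding the bounds at the children. This covers $s=0$.

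Otherwise, $S=\{i\}$ and $U(S)=\mathrm P(\mathcal U,X_i=1)$, so
$$J_0=(c_--1+\gamma+\varepsilon)\,\mathrm P(\mathcal U,X_i=0)-\sum_{e\in\mathcal E}\mathrm E[\varphi_e;\mathcal U]-h_0q(\varepsilon+\tau)m-\frac{g_0\beta m}{2+r}.$$
There are three possibilities.

- Nothing is absorbed and $\mathcal E=\{e\}$. Then $J_0\ge0$ by (A.2), and $J=J_0+\delta m\ge\delta m$.
- The item $i$ is a new fresh item. Then $J_0\ge q(\gamma-\tau)m$.
- The item $i$ belongs to a new pair. Since the test is irregular, its pool also contains a masked item. Hence $c_-\ge2$ and $J_0\ge(1-\beta)m/(2+r)$.

*Step 6: the case $s\ge2$.* We show that $J_0\ge cm$ for some $c=c(p,\tau)>0$. Split $\mathcal U$ into fibres by fixing the coordinates outside $S$. Call a nonempty fibre *full* if it contains $0_S$, and *partial* otherwise. Let $\mathcal P$ be the union of the partial fibres.

For each $e\in\mathcal E$, choose $i\in e\cap S$. A configuration of $\mathcal U$ with $X_e=\mathbf 1_i$ lies in $\mathcal P$, since setting $S$ to zero would leave $e$ without a defective. By (A.1) and (A.2),
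$$\mathrm E[\varphi_e;\mathcal U]\le d\,\mathrm P(\mathcal P,X_i=1).$$
If $e$ is new, then $\mathrm P(\mathcal U,X_e=\mathbf 1_i)=m/(2+r)$. Since $\gamma+\beta\le d$, the same bound then holds for $\mathrm E[\varphi_e;\mathcal U]+\beta m/(2+r)$.

If $i$ is a new fresh item, then $\mathcal P$ does not depend on $X_i$. Hence
$$q(\varepsilon+\tau)\,\mathrm P(\mathcal P)=\frac{\varepsilon+\tau}{r}\,\mathrm P(\mathcal P,X_i=1)\le d\,\mathrm P(\mathcal P,X_i=1).$$
All the items $i$ used here are distinct. These charges therefore total at most $d\,\mathrm E\big[\sum_{i\in S}X_i;\mathcal P\big]$.

We now estimate $J_0$ fibre by fibre. We omit the factor $q^s$ and the probability of the outside coordinates, so a vector with $k$ ones has mass $r^k$. Each fibre has mass at most $(1+r)^5$. It thus suffices to bound each contribution below by a positive constant.

A partial fibre $F$ contributes at least
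$$\sum_{x\in F}r^{|x|}f_{|x|}-r\,\mathbb 1\{F\text{ contains some }\mathbf 1_i\},\qquad f_k=1+\varphi_S(k)-dk,$$
where $|x|$ is the number of ones in $x$. Every $f_k$ is at least $0.01$, and $f_2\ge0.29$ when $s\ge3$.

If $F$ contains some $\mathbf 1_i$, it also contains the $s-1$ vectors of weight two above it. These $s$ vectors and the subtracted term together give $r\big(f_1-1+(s-1)rf_2\big)$. The expression in parentheses equals $r(1-2d)-d>0.05$ for $s=2$. For $s\ge3$, it is at least $0.58r-d>0.04$. This settles the partial fibres.

A full fibre contributes
$$H=c_--(1-\gamma-\varepsilon)s+(1+r)^s-1-r+\sum_{x\ne0}r^{|x|}\varphi_S(x)-h_0(\varepsilon+\tau)(1+r)^{s-1}.$$
The sum equals $r\gamma$ for $s=2$, equals $1.1r\gamma$ for $s=3$, and vanishes otherwise. We use (A.1) and $h_0\le s$.

- For $s=2$, we have $H=c_--1+2\varepsilon-h_0(\varepsilon+\tau)(1+r)$. If $h_0\le1$, then $H\ge\gamma(1-r)/1000$. If $h_0=2$, irregularity forces a masked item in the pool, so $c_-\ge2$ and $H>0.8$.

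- For $s=3$,
$$H\ge(1+r)^2\Big(\frac{r^2+2r-1}{2+r}-3(\varepsilon+\tau)\Big)+0.1\,r\gamma .$$
Since $r^2+2r-1=\theta(r+1+\sqrt2)\ge\theta(2+r)$, this is at least $0.03\gamma$.

- For $s=4$, the bound $r/(1+r)^3\le4/27$ gives
$$\frac H{(1+r)^3}\ge1+r-\frac4{27}-\frac4{(1+r)(2+r)}-4(\varepsilon+\tau)\ge0.09+\theta-4(\varepsilon+\tau)>0.06.$$

- For $s=5$,
$$\frac H{(1+r)^4}\ge\Big[1+r-\frac1{(1+r)^3}-\frac5{(1+r)^2(2+r)}\Big]-5(\varepsilon+\tau).$$
The bracket exceeds $0.025$ at $r_0$, and its derivative exceeds $1+3/(1+r_1)^4>1.4$. The right side therefore exceeds $0.02$.

Thus $J_0\ge cm$. Choose $\delta$ so small that $J\ge\delta m$ in all the cases of Steps 5 and 6 that were not settled directly. Then choose $\eta$ so small that the leaf estimate holds and the right side of (A.6) is at most $m$. This gives $Z^-\le m^-$ and completes the induction. ∎

***Proof of Theorem 2.2.*** The left inequality follows by stopping PTA after $t$ tests. Since $T_n\le2n$, it suffices to prove the right inequality for large $n$. In the estimates below, $c$ and $C'$ denote positive constants that may change from line to line. They are uniform for $\lambda$ in the compact set under consideration.

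*Step 1: tilted rounds and a local estimate.* For real $\lambda$, put $z=\mathrm e^\lambda$ and $x=\Lambda'(\lambda)$. The number $\alpha=\alpha(\lambda)$ solves
$$\alpha^2=pz^2\alpha+q^2z+pqz^2. \tag{A.7}$$
Hence
$$\pi_{00}=q^2z/\alpha^2,\qquad \pi_{01}=pqz^2/\alpha^2,\qquad \pi_1=pz^2/\alpha$$
define a law $\pi$ on the outcomes of a round. Differentiating $\pi_{00}+\pi_{01}+\pi_1=1$ twice gives
$$x=\frac{\mathrm E_\pi[\text{tests}]}{\mathrm E_\pi[\text{items}]},\qquad \Lambda''(\lambda)=\frac{\mathrm E_\pi[(\text{tests}-x\cdot\text{items})^2]}{\mathrm E_\pi[\text{items}]}>0.$$
Also, $I(x)=\lambda x-\Lambda(\lambda)$. Since $\Lambda(\lambda)\ge2\lambda+\ln p$, every $x\in(\mu,1)$ corresponds to some $\lambda>0$.

The generating function $F_n(z)=\mathrm Ez^{T_n}$, computed in [5], satisfies
$$F_0=1,\qquad F_1=z,\qquad F_n=pz^2F_{n-1}+(q^2z+pqz^2)F_{n-2}.$$
For $z>0$, the second root $\alpha_-$ of (A.7) is negative and $|\alpha_-|<\alpha$. In a complex neighbourhood of any compact real interval of values of $\lambda$, we therefore have
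$$F_n(\mathrm e^\lambda)=\frac{z-\alpha_-}{\alpha-\alpha_-}\,\mathrm e^{n\Lambda(\lambda)}\big(1+O(\mathrm e^{-cn})\big). \tag{A.8}$$
The prefactor is analytic, and it is positive for real $\lambda$.

For $z=\mathrm e^{\lambda+\mathrm i\vartheta}$ with $0<|\vartheta|\le\pi$, we have $|q+pz|<q+p|z|$. By the triangle inequality, both roots of (A.7) then have modulus smaller than $\alpha(\lambda)$.

Apply Fourier inversion on the circle $|z|=\mathrm e^\lambda$. The part away from $\vartheta=0$ is exponentially negligible. Near zero, use (A.8), expand $\Lambda(\lambda+\mathrm i\vartheta)$ to second order, and rescale $\vartheta$ by $\sqrt n$. Uniformly in $j$, this gives
$$\sqrt n\,\mathrm e^{\lambda j-n\Lambda}\,\mathrm P(T_n=j)=\frac{\mathrm e^\lambda-\alpha_-}{(\alpha-\alpha_-)\sqrt{2\pi\Lambda''}}\exp\Big(-\frac{(j-nx)^2}{2n\Lambda''}\Big)+o(1).$$
In particular, for large $n$,
$$\mathrm e^{\lambda j-n\Lambda}\,\mathrm P(T_n=j)\ \begin{cases}\le C'n^{-1/2}&\text{for all }j,\\ \ge c\,n^{-1/2}&\text{if }|j-nx|\le\sqrt n.\end{cases} \tag{A.9}$$

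*Step 2: coupling with PTA.* Given $\xi$ and $\zeta$, regard (2.1) as defining functions $h,g$ of $(a,b)$. Starting at $(0,0)$, allow $a$ to increase by one when $h\ge2$, and $b$ to increase by one when $g\ge1$. The regular tests of a normal algorithm form such a sequence of moves, so its final point is reachable.

Every move decreases $2h+3g$ by at least one, so every sequence of moves terminates. The terminal point $(\bar a,\bar b)$ is unique. Indeed, $h(\bar a,b)<2$ for $b\le\bar b$, and $g(a,\bar b)<1$ for $a\le\bar a$. Hence no sequence of moves can leave $[0,\bar a]\times[0,\bar b]$.

We may thus realize the number of PTA tests as
$$T_n=\bar a+\bar b+h(\bar a,\bar b).$$
At every reachable point, $0\le T_n-a-b\le2h+3g$.

Let $\mathrm Q$ be a law under which $\xi$ and $\zeta$ are independent i.i.d. sequences with means $1-\pi_{00}$ and $w=\pi_1/(\pi_{01}+\pi_1)$. Write $w_0=1/(1+q)$ for the original mean of $\zeta_i$. Put
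$$V=1+wx,\qquad M=a+b+xh+Vg .$$
The two moves change $M$ by $1-2x+V\xi_{a+1}$ and $1-V+x\zeta_{b+1}$, respectively. Both increments have $\mathrm Q$-mean zero.

Let $L_{\rm reg}$ be the log-likelihood ratio, $\mathrm Q$ against $\mathrm P$, of the entries used to reach $(a,b)$. A completed round contributes $\lambda\cdot\text{tests}-\Lambda\cdot\text{items}$. Each unfinished round contributes the same constant. Therefore
$$L_{\rm reg}=\lambda M-n\Lambda-I(x)h-I_2g \tag{A.10}$$
for some constant $I_2$. Taking the $\mathrm Q$-mean of the change under a move of the second kind identifies it as
$$I_2=D(w\|w_0)+wI(x),$$
where $D$ denotes relative entropy. At the terminal point, $L_{\rm reg}=\lambda T_n-n\Lambda+O(1)$. Hence the two bounds in (A.9) also hold for $\mathrm Q(T_n=j)$.

For a fixed $\delta'>0$, put
$$W=\max_{(a,b)\text{ reachable}}\big(|T_n-M|-\delta'(g+h)\big)^+ .$$
This variable depends only on the entries used by PTA. We claim that, for all $j$ and all $k>0$,
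$$\mathrm Q(T_n=j,\ W\ge k)\le C'n^{-1/2}\mathrm e^{-ck}. \tag{A.11}$$

Fix $l,g,h$. Consider the event that some reachable point with $a+b=l$ has these values of $g$ and $h$. This event implies $l\le T_n\le l+2h+3g$, so its probability is at most $C'(g+h+1)n^{-1/2}$.

The point in question is unique, since $\sum_{i\le a}\xi_i-(l-a)$ increases strictly with $a$. Whether a given point qualifies depends only on the first $a$ entries of $\xi$ and the first $b$ entries of $\zeta$.

Given these entries, $T_n-M$ is, up to $O(1)$, a sum of at most $2h+3g$ bounded martingale differences. By Azuma's inequality, the conditional probability that $|T_n-M|\ge k+\delta'(g+h)$ is at most $C'\mathrm e^{-c(k+g+h)}$. Finally, $T_n=j$ leaves at most $2h+3g+1$ possible values of $l$. Summing over $l,g,h$ proves (A.11).

*Step 3: budgets near $n\mu$.* Take $\delta,\eta$ from Proposition 2.2 with $\tau=0$, and put $\delta'=\delta/2$. At $\lambda=0$ we have $x=u$ and $V=v$. Hence, for some $\lambda_0>0$ and all $|\lambda|\le\lambda_0$,
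$$x+\delta'\le u+\delta,\qquad V+\delta'\le v+\delta. \tag{A.12}$$
Whenever (A.12) holds, every run satisfies
$$a+b+(u+\delta)h+(v+\delta)g\ge T_n-W. \tag{A.13}$$

Let $t=nx$ with $|\lambda|\le\lambda_0$, and consider a normal algorithm whose cost never exceeds $t$. Proposition 2.2 and (A.13) give
$$\mathrm P(\hat X=X\mid\xi,\zeta)\le\mathrm e^{-\eta(T_n-t-W)} .$$
For $j\ge1$, it follows that
$$\begin{aligned}
\mathrm P(\hat X=X,\ T_n=t+j)&\le\mathrm e^{-\eta j/2}\,\mathrm P(T_n=t+j)+\mathrm P(T_n=t+j,\ W\ge j/2)\\
&\le C'n^{-1/2}\mathrm e^{-nI(x)}\mathrm e^{-\lambda j-cj}.
\end{aligned}$$
The last line uses the change of measure for the complete PTA run, together with (A.9) and (A.11).

Reduce $\lambda_0$ below $c/2$ and sum over $j$. By Proposition 2.1(i), there is a constant $C_1$ such that
$$\Pi_n(t)\le\mathrm P(T_n\le t)+C_1n^{-1/2}\mathrm e^{-nI(x)}.$$
On the other hand, (A.9) gives a constant $c_1>0$ such that, for integers $C\le\sqrt n$,
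$$\mathrm P(t<T_n\le t+C)\ge c_1n^{-1/2}\mathrm e^{-nI(x)}\sum_{j=1}^C\mathrm e^{-\lambda j}.$$
Choose $C\ge\mathrm eC_1/c_1$, and then reduce $\lambda_0$ below $1/C$. This proves the required inequality for $\Lambda'(-\lambda_0)\le t/n\le\Lambda'(\lambda_0)$. We set $x_-=\Lambda'(-\lambda_0)$.

*Step 4: an auxiliary defect probability.* For the remaining budgets, we also change the law of the absorbed items. Fix $\lambda>0$ with $x<1$, and put
$$\rho=\frac{\pi_{01}}{\pi_{00}}=rz,\qquad \rho_1=\frac{\pi_1}{\pi_{00}}=\frac{\rho\alpha}q,\qquad r_*=\frac{\rho+\rho_1}{2+\rho},\qquad \tau=\frac1{2+\rho}-\frac1{2+r_*}.$$
Then $p_*=r_*/(1+r_*)$ is the mean number of defectives classified in a round with law $\pi$, divided by the mean number of items classified. A star marks a quantity computed at $p_*$. We check that Proposition 2.2 applies to $p_*$ and $\tau$.

Convexity gives $\Lambda(\lambda)\le\lambda x\le\lambda$, so $\alpha\le z$. If $q+pz$ is substituted for $\alpha$ in (A.7), the left side minus the right side is $(q+pz)^2(1-z)<0$. Hence $\alpha>q+pz$. Thus $\rho+\rho^2<\rho_1\le\rho z+\rho^2$, and
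$$0<r_*-\rho=\frac{\rho_1-\rho-\rho^2}{2+\rho}\le\frac{\rho(z-1)}{2+\rho}\le\frac{\rho(\rho-r_0)}{r_0(2+\rho)}. \tag{A.14}$$
Next,
$$x=\frac{1+2\rho+2\rho_1}{2+2\rho+\rho_1}=q_*\Big(2r_*+\frac1{2+\rho}\Big)=\mu_*+q_*\tau=1-q_*(\gamma_*-\tau).$$
Since $x<1$, we get $0<\tau<\gamma_*$, and therefore $r_0<\rho<r_*<r_1$.

Substituting $\rho-r_0=\theta_*-(r_*-\rho)$ into (A.14) gives $r_*-\rho\le\theta_*\rho/(2r_0+\sqrt2\rho)$. Hence
$$\tau\le\theta_*\,\frac{\rho}{(2r_0+\sqrt2\rho)(2+\rho)^2}\le0.053\,\theta_* .$$
For the last inequality, the fraction increases on $[r_0,r_1]$, because $2r_0>r_0\rho+\sqrt2\rho^2$ there. Its value at $r_1$ is $0.05296\ldots$

Let $u,v,\delta,\eta$ now be the constants of Proposition 2.2 for $p_*$ and $\tau$. We have shown that $u=x$. With $w_*=1/(1+q_*)$,
$$w=1-\frac{\rho}{r_*(2+\rho)},\qquad w_*=1-\frac1{2+r_*},\qquad w-w_*=\frac{2\tau}{r_*}.$$
It follows that $w_0<w_*<w$ and
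$$V\le1+w_*x+\frac{2\tau}{r_*}=1+w_*\mu_*+\frac\tau{2+r_*}+\frac{2\tau}{r_*}=v.$$

The relative entropies, $p_*$ against $p$, of the status of an absorbed item and of an absorbed pair are
$$D_1=D(p_*\|p),\qquad D_2=D(w_*\|w_0)+w_*D_1.$$
By the choice of $p_*$,
$$I(x)\,\mathrm E_\pi[\text{items}]=D\big(\pi\,\|\,(q^2,pq,p)\big)=D\big(\pi\,\|\,(q_*^2,p_*q_*,p_*)\big)+D_1\,\mathrm E_\pi[\text{items}].$$
The first term on the right is positive, since $\rho\ne r_*$. Thus $D_1<I(x)$, and then $D_2<I_2$.

We can therefore choose $\delta'>0$ and a neighbourhood of $\lambda$ on which (A.12) holds together with
$$D_1+\delta'\le I(x)-\lambda\delta',\qquad D_2+\delta'\le I_2-\lambda\delta'. \tag{A.15}$$
Within this neighbourhood, $p_*,\tau,u,v,\delta,\eta$ are kept fixed. Finitely many such neighbourhoods cover the values of $\lambda$ with $\Lambda'(\lambda_0)\le\Lambda'(\lambda)\le x_+$. It suffices to work in one of them.

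*Step 5: the remaining budgets.* Let $t=nx$, and take an algorithm with at most $t$ tests. Let $\mathcal A$ be the event that its outcomes are consistent with more than one configuration.

On $\mathcal A$, a most probable consistent configuration has a good item that appeared in no negative test. Changing this item to defective gives another consistent configuration, with $r$ times the probability. The error probability is therefore at least $\frac r{1+r}\mathrm P(\mathcal A)=p\,\mathrm P(\mathcal A)$.

On $\mathcal A$, continue the algorithm by testing all items individually. Then pass to the normal form. The resulting algorithm always succeeds, and its cost exceeds $t$ only on $\mathcal A$.

Extend $\mathrm Q$ by drawing the two status sequences with parameter $p_*$, independently of each other and of $\xi,\zeta$. Let $L_{\rm abs}(h,g)$ be the log-likelihood ratio of their first $h$ and $g$ entries. By the strong law of large numbers,
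$$Y=\sup_{h,g\ge0}\big(L_{\rm abs}(h,g)-(D_1+\delta')h-(D_2+\delta')g\big)$$
is $\mathrm Q$-almost surely finite. It is independent of $\xi,\zeta$, and its law does not depend on $n$ or $\lambda$. By (A.10) and (A.15), the log-likelihood ratio of the whole run satisfies
$$L=L_{\rm reg}+L_{\rm abs}\le\lambda(T_n+W)-n\Lambda+Y. \tag{A.16}$$

For an integer $k\ge1$, consider the event
$$\mathcal G=\big\{T_n=t+2k+1,\ \ W\le k,\ \ Y\le k,\ \ B\ge(u+\delta)h+(v+\delta)g-k\big\}.$$
The first two conditions depend only on $\xi,\zeta$. By Step 2, their joint $\mathrm Q$-probability is at least $(c-C'\mathrm e^{-ck})n^{-1/2}$ for large $n$. Given $\xi,\zeta$, Proposition 2.2 at $p_*$ shows that the last two hold with probability at least $1-\mathrm Q(Y>k)-\mathrm e^{-\eta k}$. We may thus fix $k$ so that $\mathrm Q(\mathcal G)\ge cn^{-1/2}$ for large $n$.

On $\mathcal G$, the cost exceeds $t$ by (A.13), and $L\le nI(x)+O(1)$ by (A.16). Hence
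$$\mathrm P(\mathcal A)\ge\mathrm P(\text{cost}>t)=\mathrm E_{\mathrm Q}\big[\mathrm e^{-L};\ \text{cost}>t\big]\ge c\,n^{-1/2}\mathrm e^{-nI(x)}.$$
This proves $1-\Pi_n(t)\ge c\,n^{-1/2}\mathrm e^{-nI(x)}$. By (A.9),
$$\mathrm P(T_n>t+C)\le C'n^{-1/2}\mathrm e^{-nI(x)}\sum_{j>C}\mathrm e^{-\lambda j}.$$
Since $\lambda\ge\lambda_0$, a sufficiently large constant $C$ makes the right side at most $1-\Pi_n(t)$. ∎

***Proof of Corollary 2.1.*** Choose $\lambda$ with $\Lambda'(\lambda)=t/n$. In (i), $\lambda$ is positive and bounded away from zero. Theorem 2.2 gives
$$\mathrm P(T_n=t+C+1)\le1-\Pi_n(t)\le\sum_{j>t}\mathrm P(T_n=j).$$
By (A.9), both bounds have the stated order. In (ii), $\lambda$ is negative and bounded away from zero. The same argument applies to
$$\mathrm P(T_n=t)\le\Pi_n(t)\le\sum_{j\le t+C}\mathrm P(T_n=j).$$

For (iii), we use the following case of Hwang's quasi-power theorem [8]. Suppose that $\mathrm E\,\mathrm e^{sY_n}=\mathrm e^{nf(s)+f_1(s)}(1+O(1/n))$ uniformly in a complex neighbourhood of $0$, where $f,f_1$ are analytic and $f''(0)>0$. Then the distribution function of $(Y_n-nf'(0))/\sqrt{nf''(0)}$ is uniformly within $O(n^{-1/2})$ of $\Phi$.

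By (A.8), this applies to $T_n$. Together with Theorem 2.2, it gives
$$\Pi_n(t)=\Phi\Big(\frac{t-n\mu}{\sigma\sqrt n}\Big)+O(n^{-1/2})$$
uniformly for $t\in[x_-n,x_+n]$. Since $\Pi_n$ is nondecreasing and $\Phi'>0$, inversion proves (iii). ∎

***Proof of Corollary 2.2.*** Stopping the algorithm after $t$ tests shows that $\mathrm P(T>t)\ge1-\Pi_n(t)$. For large $n$ and $|t-n\Lambda'(\lambda)|\le\sqrt n/2$, Theorem 2.2 and (A.9) therefore give
$$\mathrm e^{\lambda t}\,\mathrm P(T>t)\ge\mathrm e^{\lambda t}\,\mathrm P(T_n=t+C+1)\ge c\,n^{-1/2}\mathrm e^{n\Lambda(\lambda)}.$$
Summing over these $t$ in
$$\mathrm E\,\mathrm e^{\lambda T}=1+(\mathrm e^\lambda-1)\sum_{t\ge0}\mathrm e^{\lambda t}\,\mathrm P(T>t)$$
yields $\mathrm E\,\mathrm e^{\lambda T}\ge c\,\mathrm e^{n\Lambda(\lambda)}$. By (A.8), $\mathrm E\,\mathrm e^{\lambda T_n}=O(\mathrm e^{n\Lambda(\lambda)})$. Decreasing $c$ covers the finitely many remaining values of $n$. ∎
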